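# Stochastic Bandits with Noisy Contexts: An Elementary Regret Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear contextual bandits (CBs) in which the context reaches the agent through a noise channel with an unknown parameter. Jose and Moothedath (2024) bounded the Bayesian regret of a modified Thompson sampling (TS) algorithm for this problem by $O(d\sqrt T)$, where $d$ is the dimension and $T$ the horizon. Their theorem assumes that the prior variance $\lambda$ and the reward noise variance $\sigma^2$ satisfy $\lambda/\sigma^2\le d/T$. We prove this theorem, with its explicit constants, from one pointwise inequality and the standard estimate for a maximum of Gaussians. With $K$ actions, the proof gives the smaller bound $2\sigma\sqrt{dT\min\{d,2\log K\}}$. It holds for every policy, context distribution and noise channel, under a weaker assumption on the features. We also show that the rate $d\sqrt T$ cannot be improved in this regime, even if the true contexts are revealed with a delay.

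## I. Introduction

In a contextual bandit, an agent repeatedly uses side information to choose an action, and learns from the resulting rewards. When the side information comes from a sensor or a forecast, the agent acts on a corrupted context while its reward depends on the true one. This complicates the analysis of TS. The exact posterior of the reward parameter is no longer Gaussian, so a practical algorithm samples from an approximation.

*Related Works:* Kirschner and Krause (2019) treat an agent that sees only a distribution over contexts. Kim et al. (2023) study noisy features and measure regret against a Bayesian oracle. Park and Faradonbeh (2024) analyze TS with partially observed contexts.

Our subject is the main theorem of Jose and Moothedath (2024, Theorem III.1), a paper we cite as JM. Theirs is the only earlier proof that we know of. It builds on the information ratio of Russo and Van Roy (2016), in the lifted form of Neu et al. (2022).

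The ingredients of our proof are familiar. Atsidakou et al. (2023) discuss how a concentrated prior makes Bayesian regret small. Zhu, Duchi and Van Roy (2026) note that a poor action of norm $r$ costs about $r\sqrt{\mathrm{Tr}\,\Sigma_0}$ under prior covariance $\Sigma_0$. Singhvi, Zou and Bhattacharjee (2026) use policy-independent bounds on one round's regret in a Gaussian bandit with exact contexts. The maximal inequality is textbook material (Boucheron, Lugosi and Massart, 2013, Sec. 2.5), and JM use its exponential-moment step in their appendix. Our contribution is to show that a one-round estimate of this kind already implies the whole theorem.

| Reference | Policy | Contexts and channel | Tools |
|---|---|---|---|
| JM | Modified TS | Gaussian | Lifted information ratio, elliptical potential lemma, change of measure, KL bound on posterior mismatch, mutual information of the channel |
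| **This work** | **Any** | **Any** | **Cauchy–Schwarz and Jensen inequalities** |

*Table I: Two proofs of the $O(d\sqrt T)$ bound for $\lambda/\sigma^2\le d/T$.*

*Motivation and Problem Setting:* We keep JM's model, algorithm, oracle and range of parameters. We ask which of their features the regret bound depends on.

*Challenges and Novelty:* JM split the regret into a bandit term and two de-noising errors. They then split the bandit term into three parts to handle the mismatch between the posterior and the sampling distribution. This requires following the agent's beliefs over time.

We instead bound each round's regret by the gap between the best and worst actions at the true context. That gap involves neither the history nor the channel, so its mean can be estimated under the prior. The mean is at most $2\sqrt{\lambda d}$, and $\lambda\le d\sigma^2/T$ turns the total into $2\sigma d\sqrt T$. Keeping track of $K$ gives JM's explicit inequality. The complete proof consists of Lemmas III.1 and III.2 and the comparison (8).

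## II. Problem Setting

Let $\mathcal A$ be a set of $K$ actions and $\phi:\mathcal A\times\mathbb R^d\to\mathbb R^m$ a feature map. The environment draws a reward parameter $\theta^*\sim\mathcal N(0,\lambda\mathbb I)$, a channel parameter $\gamma^*\sim P(\gamma^*)$, and contexts $c_1,\dots,c_T\sim P(c)$, all independently.

**Setting 1: CBs with unobserved true contexts.** In round $t=1,\dots,T$:

1. The agent is shown $\hat c_t\sim P(\hat c_t\mid c_t,\gamma^*)$.
2. It picks $a_t\in\mathcal A$ using $\hat c_t$, its past observations and its own randomness.
3. It receives $r_t=\phi(a_t,c_t)^\top\theta^*+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$.

In the variant with *delayed true contexts*, the agent is also shown $c_t$ after step 3. Norms are Euclidean and logarithms are natural.

### A. Bayesian Cumulative Regret

Put $\psi(a,\hat c\mid\gamma^*)=\mathbb E_{P(c\mid\hat c,\gamma^*)}[\phi(a,c)]$. The oracle knows $\theta^*$ and $\gamma^*$, and plays

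$$a_t^*\in\arg\max_{a\in\mathcal A}\ \psi(a,\hat c_t\mid\gamma^*)^\top\theta^*. \tag{1}$$

Thus $a_t^*$ has the largest expected reward among actions that are conditionally independent of $c_t$ given $(\hat c_t,\gamma^*,\theta^*)$. The Bayesian cumulative regret of a policy $\pi$ is

$$\mathcal R^T(\pi)=\sum_{t=1}^T\mathbb E\big[\phi(a_t^*,c_t)^\top\theta^*-\phi(a_t,c_t)^\top\theta^*\big], \tag{2}$$

where the expectation covers all randomness, including $\theta^*$ and $\gamma^*$.

## III. Modified TS for CB with Unobserved True Contexts

We first recall JM's algorithm and bound, and then prove the bound.

### A. Linear-Gaussian Stochastic CBs

JM's theorem concerns the model with $m=d$ and

$$\begin{gathered}\phi(a,c)=G(a)c,\qquad P(c)=\mathcal N(\mu_c,\sigma_c^2\mathbb I),\\ P(\hat c\mid c,\gamma^*)=\mathcal N(c+\gamma^*,\sigma_n^2\mathbb I),\qquad P(\gamma^*)=\mathcal N(0,\sigma_\gamma^2\mathbb I),\end{gathered} \tag{3}$$

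where each $G(a)$ is a $d\times d$ matrix and all variances are positive.

**Algorithm 1: JM's modified TS ($\pi^{\rm TS}$).** In round $t$:

1. Form $\psi_t(a)$ by averaging $\psi(a,\hat c_t\mid\gamma^*)$ over $P(\gamma^*\mid\hat c_1,\dots,\hat c_{t-1})$.
2. Draw $\theta_t\sim\mathcal N(\mu_{t-1},\Sigma_{t-1}^{-1})$, where
$$\Sigma_{t-1}=\frac{\mathbb I}{\lambda}+\frac1{\sigma^2}\sum_{\tau<t}\psi_\tau(a_\tau)\psi_\tau(a_\tau)^\top,\qquad \mu_{t-1}=\frac{\Sigma_{t-1}^{-1}}{\sigma^2}\sum_{\tau<t}r_\tau\psi_\tau(a_\tau).$$
3. Play $a_t\in\arg\max_a\psi_t(a)^\top\theta_t$.

Under their standing assumption $\|\phi\|\le1$, and for $\lambda/\sigma^2\le d/T\le1$, their theorem states that

$$\begin{aligned}\mathcal R^T(\pi^{\rm TS})\le{}&U\Big(d,\frac{d\sigma^2}{T}\Big)+\sqrt{d\sigma^2\Big(2T\log K+\frac{dT}2\Big)}+\sqrt{\frac{d^2T\sigma^2}{2}}\\&+2\sqrt{2L\,\frac{d\sigma_c^2}{\sigma_n^2}\Big(\frac{\sigma_\gamma^2}{\sigma_n^2+\sigma_c^2}+\log(T-1)\Big)}.\end{aligned} \tag{4}$$

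Here $T\ge2$, so that $\log(T-1)$ is defined, and

$$U(m,\lambda)=\sqrt{2Tm\sigma^2\min\{m,2+2\log K\}\log\Big(1+\frac{T\lambda}{m\sigma^2}\Big)},$$

$$L=\frac{dK\sigma^2\sigma_c^2}{\sigma_c^2+\sigma_n^2}\Big(\sigma_n^2+\frac{\sigma_c^2\sigma_\gamma^2}{T(\sigma_c^2+\sigma_n^2)}+\frac{\sigma_c^2\log(T-1)}{T}\Big)\max_a\mathrm{Tr}\big(G(a)^\top G(a)\big).$$

### B. Bayesian Regret Analysis

#### 1) Preliminaries

Our only tool is the following standard estimate, proved in Appendix A.

**Lemma III.1.** *Let $x_1,\dots,x_K\in\mathbb R^m$ be fixed vectors of norm at most $b$, and let $\theta\sim\mathcal N(0,\lambda\mathbb I)$. Then*

$$\mathbb E\big[\max_a x_a^\top\theta\big]\le b\sqrt{\lambda\min\{m,2\log K\}}.$$

#### 2) Elementary Bayesian Regret Bounds

We need the features to be bounded only on average.

**Assumption III.1.** *The quantity $B:=\mathbb E_{P(c)}\big[\max_a\|\phi(a,c)\|\big]$ is at most $1$.*

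JM's assumption $\|\phi\|\le1$ implies this one. The next lemma applies to any context distribution and any channel.

**Lemma III.2.** *If $B<\infty$, then every policy $\pi$ satisfies*

$$\mathcal R^T(\pi)\le2BT\sqrt{\lambda\min\{m,2\log K\}}. \tag{5}$$

The lemma rests on the pointwise inequality

$$\phi(a_t^*,c_t)^\top\theta^*-\phi(a_t,c_t)^\top\theta^*\le\max_a\phi(a,c_t)^\top\theta^*+\max_a\phi(a,c_t)^\top(-\theta^*). \tag{6}$$

The right side depends only on the independent pair $(c_t,\theta^*)$, so Lemma III.1 applies to both maxima. Appendix B gives the details. The main theorem now follows.

**Theorem III.1.** *Suppose that Assumption III.1 holds, $m=d$ and $\lambda/\sigma^2\le d/T$. Then every policy $\pi$ satisfies*

$$\mathcal R^T(\pi)\le2\sqrt{d\sigma^2T\min\{d,2\log K\}}\le2\sigma d\sqrt T. \tag{7}$$

*In particular, in model (3) with $T\ge2$, JM's bound (4) holds. It remains true with its last two terms deleted.*

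*Proof.* Let $S=\sqrt{d\sigma^2T\min\{d,2\log K\}}$. Substituting $B\le1$ and $\lambda\le d\sigma^2/T$ in (5) gives $\mathcal R^T(\pi)\le2S$, which is (7). Since $2\log2>1$, the first two terms of (4) satisfy

$$\begin{aligned}U\Big(d,\frac{d\sigma^2}T\Big)=\sqrt{(2\log2)\,d\sigma^2T\min\{d,2+2\log K\}}&\ge S,\\ \sqrt{d\sigma^2T\,(2\log K+d/2)}&\ge S.\end{aligned} \tag{8}$$

The other two terms are nonnegative. ∎

*Remark III.1 (Why we weaken the assumption).* A nonzero linear map is unbounded on the support of a nondegenerate Gaussian. Read literally, $\|\phi\|\le1$ therefore forces $G(a)=0$ in model (3). Our proof makes no use of this degeneracy. Assumption III.1 admits nonzero maps with exactly Gaussian contexts: by Cauchy–Schwarz, it holds whenever

$$\big(\|\mu_c\|^2+d\sigma_c^2\big)\max_a\|G(a)\|_{\rm op}^2\le1.$$

The bound (7) also applies if one enforces $\|\phi\|\le1$ by truncating the contexts or clipping the features.

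*Remark III.2 (Some normalization is necessary).* Take $d=1$ and two actions with $G(a)=\pm1$. In round 1, the pair $(a_1,c_1)$ is independent of $\theta^*$, so the agent's expected reward is zero. The oracle's is at least $|\mu_c|\,\mathbb E|\theta^*|$. Later rounds have nonnegative expected regret by (1). The regret thus diverges as $|\mu_c|\to\infty$, whereas the right side of (4) does not involve $\mu_c$.

## IV. CB with Delayed True Contexts

Inequality (6) holds however $a_t$ is chosen, so (5) and (7) also apply with delayed true contexts. One might expect an analysis that accounts for learning to give a better rate. The following result shows that this is impossible in the worst case. It is not needed for Theorem III.1.

**Theorem IV.1.** *Let $\lambda/\sigma^2\le d/T$. In model (3), take*

$$\mathcal A=\{-1,1\}^d,\qquad G(a)=\frac{a\,e_1^\top}{\sqrt d},\qquad \mu_c=0.97\,e_1,\qquad\sigma_c^2=1-0.97^2,$$

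*where $e_1$ is the first coordinate vector. Then Assumption III.1 holds, and every policy $\pi$, with or without delayed true contexts, satisfies*

$$\tfrac1{10}\,T\sqrt{\lambda d}\le\mathcal R^T(\pi)\le2\,T\sqrt{\lambda d}.$$

At $\lambda=d\sigma^2/T$, both sides are constant multiples of $\sigma d\sqrt T$. Lower bounds of this order for linear bandits are classical (Rusmevichientong and Tsitsiklis, 2010). The proof in Appendix C controls the reward through the norm of the posterior mean, as in Deshpande and Montanari (2012) and Singhvi et al. (2026).

## V. Final Remarks

JM's main theorem follows from the concentration of the prior and the size of the features. In its parameter range, the guarantee does not distinguish Algorithm 1 from any other policy. This is consistent with the advantage of de-noising seen in JM's experiments, which the bound does not measure.

For fixed $\lambda$, our bound (5) is linear in $T$. The same is true of JM's argument: before the condition on $\lambda$ is substituted, their bound on the posterior mismatch is at least $T\sqrt{2\lambda\log K}$. A sublinear guarantee for Algorithm 1 under a fixed prior would need a different analysis. JM's separate result on delayed contexts (their Theorem IV.1) allows a fixed $\lambda$, and we do not reprove it.

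## Appendix A. Preliminaries

### Proof of Lemma III.1

Let $w=\mathbb E[\max_a x_a^\top\theta]$. Cauchy–Schwarz gives $w\le b\,\mathbb E\|\theta\|\le b\sqrt{\lambda m}$. For $s>0$, Jensen's inequality gives

$$e^{sw}\le\mathbb E\big[\max_a e^{s x_a^\top\theta}\big]\le\sum_a\mathbb E\big[e^{s x_a^\top\theta}\big]\le Ke^{s^2\lambda b^2/2}.$$

Hence $w\le\inf_{s>0}\big(s^{-1}\log K+s\lambda b^2/2\big)=b\sqrt{2\lambda\log K}$. ∎

## Appendix B. Contextual Bandits with Unobserved True Contexts

### Proof of Lemma III.2

Inequality (6) holds because $a_t^*,a_t\in\mathcal A$. Put $b(c)=\max_a\|\phi(a,c)\|$. Each term of (6) is bounded in absolute value by $b(c_t)\|\theta^*\|$, which is integrable by independence.

Given $c_t$, both $\theta^*$ and $-\theta^*$ have law $\mathcal N(0,\lambda\mathbb I)$. By Lemma III.1, the right side of (6) therefore has conditional mean at most $2b(c_t)\sqrt{\lambda\min\{m,2\log K\}}$. Averaging over $c_t$ and summing over $t$ gives (5). ∎

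## Appendix C. Contextual Bandits with Delayed Contexts

### Proof of Theorem IV.1

For every action, $\|\phi(a,c)\|=|e_1^\top c|$, and this variable has second moment $1$. So $B\le1$, and (5) gives the upper bound.

By (1), the oracle does at least as well as the action $\mathrm{sign}(\theta^*)$. Its expected reward per round is therefore at least

$$\frac{0.97}{\sqrt d}\sum_{i=1}^d\mathbb E|\theta_i^*|=0.97\sqrt{\frac{2\lambda d}{\pi}}\ge0.77\sqrt{\lambda d}.$$

For the agent, write $x_t=\phi(a_t,c_t)$. Let $\mathcal G_t$ be generated by $(c_\tau,\hat c_\tau,a_\tau)_{\tau\le t}$ and $(r_\tau)_{\tau<t}$. In the likelihood of these observations, only the Gaussian reward factors depend on $\theta^*$. Given $\mathcal G_t$, the parameter is thus Gaussian with some mean $\bar\theta_t$ and covariance

$$C_t=\Big(\frac{\mathbb I}\lambda+\frac1{\sigma^2}\sum_{\tau<t}x_\tau x_\tau^\top\Big)^{-1}\succeq\lambda\mathbb I-\frac{\lambda^2}{\sigma^2}\sum_{\tau<t}x_\tau x_\tau^\top.$$

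The matrix inequality follows by applying $(1+u)^{-1}\ge1-u$ to eigenvalues $u\ge0$. Since $\mathbb E\|x_\tau\|^2=1$,

$$\mathbb E\|\bar\theta_t\|^2=\lambda d-\mathbb E[\mathrm{Tr}\,C_t]\le\frac{\lambda^2(t-1)}{\sigma^2}\le\lambda d\,\frac{t-1}T.$$

As $x_t$ is $\mathcal G_t$-measurable, Cauchy–Schwarz gives

$$\sum_{t=1}^T\mathbb E[x_t^\top\theta^*]=\sum_{t=1}^T\mathbb E[x_t^\top\bar\theta_t]\le\sqrt{\lambda d}\sum_{t=1}^T\sqrt{\frac{t-1}T}\le\frac23\,T\sqrt{\lambda d}.$$

The lower bound follows because $0.77-\frac23>\frac1{10}$. ∎
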